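# Faster Shortest Paths in Conservative Graphs with Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph with n nodes, m edges and integer weights of absolute value at most $W\le\sqrt n$. We give a randomized algorithm that finds either a negative cycle or the distances from a given node, using $\tilde O((nW)^{1/3})$ maximum cardinality matchings and $\tilde O(m(nW)^{1/3})$ further time. With the almost-linear matching algorithm of a recent preprint, the total time is $m^{1+o(1)}(nW)^{1/3}$. For weights $\pm1$, this replaces the factor $\sqrt n$ of the scaling algorithms by $n^{1/3}$. Independently of that preprint, we find a minimum mean cycle for real weights with $\tilde O(mn)$ operations.

## 1 Conservative Graphs and Matchings

Conforti and Rizzi [6] gave a polynomial algorithm that tests whether an undirected graph has a negative cycle and, if it has none, finds shortest paths. Their basic case is that of weights $\pm1$, which is also the setting of Sebő's structure theorem [25]. We improve the running time for this case and for other small integer weights.

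As in [6], a *pair* $(G,w)$ is an undirected multigraph $G=(V,E)$, with n nodes and m edges, together with edge weights w. It is *conservative* if no cycle has negative weight. We take G connected and, since loops can be inspected separately, loopless. We write $|w|(F)=\sum_{e\in F}|w(e)|$.

The notation $\tilde O$ hides powers of $\log m$. Our algorithms are randomized, and their guarantees hold with high probability.

**Theorem 1.1** *Let w be integral with $|w(e)|\le W$, where $1\le W\le\sqrt n$, and let $s\in V$. One can find a negative cycle, or certify that $(G,w)$ is conservative and find all distances from s, using $\tilde O(m(nW)^{1/3})$ time and $\tilde O((nW)^{1/3})$ maximum cardinality matchings in graphs of size $O(m)$. A shortest path from s to any given node can then be produced in $O(m)$ time.*

Theorem 1.1 of the preprint [22] states that a maximum cardinality matching of a simple graph can be found in time $(n+m)^{1+o(1)}$, with probability at least 2/3. Maximality can be checked in near-linear time, so failed calls can be repeated.

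**Corollary 1.2** *With the algorithm of [22], the problem of Theorem 1.1 is solved in time $m^{1+o(1)}(nW)^{1/3}$.*

By Guan's theorem [14], a T-join is optimal exactly when negating its weights gives a conservative pair. Hence the same bound applies to testing a T-join for optimality and finding a better one if it is not optimal.

Our other two results use no cardinality matching algorithm.

**Theorem 1.3** *Let w be integral with $|w(e)|\le W$, and let $0<\varepsilon\le1$. If $w(C)\ge\varepsilon|w|(C)$ for every cycle C, the exact distances from s can be found in time $\tilde O(m\varepsilon^{-1}\log(2W))$.*

**Theorem 1.4** *For real weights, a cycle of minimum mean weight can be found with $\tilde O(mn)$ arithmetic operations and comparisons.*

The best earlier bounds we know for shortest paths in conservative pairs are $O(n(m+n\log n))$, $\tilde O(m\sqrt n\log(2W))$ and $\tilde O(Wn^\omega)$; see Gabow and Sankowski [12] and Gabow [11]. The second comes from scaling algorithms for matching [9, 13]. Corollary 1.2 improves it by a polynomial factor for $W\le n^{1/2-\delta}$, with any fixed $\delta>0$. On very dense graphs the comparison with the third bound depends on the matrix multiplication exponent $\omega$.

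The nearly linear algorithms for directed graphs [5, 15] do not apply, since a negative undirected edge becomes a negative directed cycle. For minimum mean cycles, the best strongly polynomial method we know uses $O(n)$ join computations [2, 4], hence $O(n^2(m+n\log n))$ operations.

We do not improve the worst-case bounds for shortest paths with large or real weights, nor those for finding an optimal T-join from scratch.

The following remark is where we use that G is undirected.

**Remark 1.5** *In a conservative pair, if a trail P and a path Q have the same ends, then $w(P)\ge-|w|(Q)$.*

*Proof:* $P\Delta Q$ is a disjoint union of cycles, so $0\le w(P\Delta Q)\le w(P)+|w|(Q)$. □

We pass to matchings by a standard construction. The graph $\Gamma$, with costs c, has the following edges:

- a *bar* $v_1v_2$ of cost 0 for each node v;
- a bar $e_ue_v$ of cost $-w(e)$ for each edge $e=uv$;
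- four *links* $e_uu_1,\ e_uu_2,\ e_vv_1,\ e_vv_2$ of cost 0 for each edge $e=uv$.

The bars form a perfect matching $M_0$. For any matching M, the *weight* of an M-alternating path or cycle P is $c(P\setminus M)-c(P\cap M)$.

The $M_0$-alternating cycles correspond to the cycles of G and have the same weights. So $(G,w)$ is conservative if and only if $M_0$ is a cheapest perfect matching. An $M_0$-alternating path that begins and ends with bars is a *bar path*. It describes a trail of G of the same weight, and it contains the bars of all inner nodes of that trail.

Section 2 describes three procedures on matchings. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.3 and 1.4. The plan for Theorem 1.1 is to charge a toll of 1 at a small set of separating nodes. By Remark 1.5, shortest paths then cross a random partition only a few times, which makes the problem with tolls easy. Since the tolls are few, they can be removed afterwards.

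Several ideas come from earlier work.

- Inserting the edges cut by a low-diameter partition follows Bernstein, Nanongkai and Wulff-Nilsen [5].
- *Raise* is essentially the reduction of Pettie [24]; see also Huang and Kavitha [16].
- *Repair* uses the reoptimization of Ball and Derigs [3], and treats large and small blossoms separately, as Duan, Pettie and Su do [9].
- *Insert* extends to blossoms the parametric method of Karp and Orlin [17] and Young, Tarjan and Orlin [26].

## 2 Raise, Repair and Insert

In this section H is a graph with costs c, and p is its total number of nodes and edges.

A *blossom* is a single node, or an odd number $\ge3$ of disjoint blossoms, its *children*, joined in a cycle by its *cycle edges*. For each node v of a blossom B there is a *standard matching* of $B-v$: match the children not containing v along the cycle, and recurse in all children.

A *dual* consists of a partition of the nodes into *top* blossoms, numbers $y(v)$ on the nodes, and numbers $z(B)\ge0$ on all nontrivial blossoms. We require that the *slack*
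$$c(uv)+y(u)+y(v)+\sum_{B\supseteq\{u,v\}}z(B)$$
be nonnegative on every edge and zero on cycle edges. Edges of zero slack are *tight*. The *value* of the dual is
$$-\sum_v y(v)-\sum_B z(B)(|B|-1)/2,$$
and it is a lower bound on the cost of every perfect matching. The dual is *half-integral* if c, 2y and z are integral.

A matching *fits* a dual if its edges are tight and it is standard in every top blossom. The node it misses inside a blossom is the *base* of that blossom. The cost of a fitting perfect matching equals the value.

To *dissolve* a nontrivial top blossom B, add $z(B)/2$ to y on B and replace B by its children. The result is a dual. A fitting matching still fits if $z(B)=0$ or the base of B is exposed.

We use Edmonds' algorithm [10] in the following form, with searches implemented as in [11]. Each search grows a single alternating tree, which preserves half-integrality.

**Theorem 2.1** *Let a dual and a fitting matching be given.*

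*(i) Let $b\le y$, and suppose that f exposed nodes have $y>b$. In time $\tilde O((f+1)p)$ one obtains a dual with $y\ge b$ and a fitting matching whose exposed nodes have $y=b$. Its value is maximum over all $y\ge b$ and all $z\ge0$ on odd sets that give nonnegative slacks. If H has a perfect matching, one may take $b=-\infty$, and the resulting matching is perfect. Half-integrality is preserved if 2b is integral or $b=-\infty$.*

*(ii) If only one node is exposed and $H-v$ has a perfect matching for every v, then in time $\tilde O(p)$ one obtains a dual with a single top blossom, which the same matching fits.*

### 2.1 Raise

Procedure *Raise* takes as input:

- A graph that has a perfect matching, a half-integral dual and a fitting matching.

It repeats the following round.

1. Dissolve nontrivial top blossoms with $z=0$ until none remains.
2. Find a maximum cardinality matching of tight edges, with the top blossoms contracted. Augment the current matching along the augmenting paths in the symmetric difference of the two. Covered nodes stay covered.
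3. Grow Edmonds' alternating forest on the tight edges, shrinking odd cycles into blossoms with $z=0$. At the end, every tight edge leaving an outer blossom enters an inner one.
4. The parity of 2y is constant on each tree, since tight edges preserve it. Choose the trees of the more frequent parity. In these trees, decrease y by 1/2 on outer blossoms and increase it by 1/2 on inner blossoms. Increase z by 1 on their nontrivial outer top blossoms, and decrease it by 1 on their nontrivial inner top blossoms.

A round takes one cardinality matching and $\tilde O(p)$ further time.

**Theorem 2.2** *Raise maintains a half-integral dual and a fitting matching. Moreover:*

*(i) If the initial value is within $k\ge1$ of the optimum, then after $O(\sqrt k)$ rounds at most $\sqrt k$ nodes are exposed.*

*(ii) Suppose $c\ge-W$, where W is a positive integer, and start with $y\equiv W$, trivial blossoms and the empty matching. Let M be a perfect matching such that every M-alternating path beginning and ending in M has weight at least $-U$, where $U\ge0$. Then the current matching is perfect after $O(U+W)$ rounds.*

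*Proof:* An edge between two chosen outer blossoms has positive integral slack, and loses 1. Any other edge that loses slack loses 1/2. Such an edge is not tight, by step 3 or because its ends have different parities. Nontrivial inner blossoms have $z\ge1$ by step 1. Slacks of matched edges and slacks inside top blossoms do not change. This proves the first claim.

The value increases by 1/2 for each chosen tree. A round that leaves f nodes exposed therefore gains at least $f/4$, and (i) follows.

In (ii), after i rounds all exposed nodes have $y=y_0:=W-i/2$. If the current matching F is not perfect, $F\Delta M$ contains a path P between two exposed nodes that begins and ends in M. Summing slacks over F and over $F\Delta P$ gives $c(F\Delta P)\ge c(F)-2y_0$. Thus P has weight at most $2y_0$ with respect to M, and $y_0\ge-U/2$. □

### 2.2 Repair

Procedure *Repair* takes as input:

- A half-integral dual and a fitting perfect matching for costs $c'$. A set of $k\ge1$ *special* edges.

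Let $c=c'+1$ on special edges and $c=c'$ elsewhere. The output is:

- A dual and a fitting perfect matching for c.

To *open* a node v of a nontrivial top blossom B, first unmatch the edge leaving B, if there is one. Then rematch B so that v is its base, and dissolve all nontrivial blossoms containing v, from the top down. This takes time $\tilde O(p)$, does not decrease y, and keeps the matching fitting. The number of exposed nodes grows by at most two, and does not grow if v was exposed. Opening a trivial top blossom does nothing.

Call a blossom *large* if it contains more than $\sqrt k$ special edges. *Repair* has four steps.

1. Open one node in each minimal large blossom. Then open every exposed node. Set aside the set X of exposed nodes.
2. Treat each remaining nontrivial top blossom B separately, in the graph $H[B]$. Let b be the present y. Open one end of each special edge of $H[B]$, and unmatch all special edges. Apply Theorem 2.1(i) with costs c and bounds b.
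3. Starting from the union of the resulting matchings, run *Raise* on $H-X$ until at most $\sqrt k$ nodes are exposed.
4. Restore X with large integral values of y, and apply Theorem 2.1(i) with $b=-\infty$.

**Theorem 2.3** *Repair is correct. It uses $O(\sqrt k)$ cardinality matchings and $\tilde O(p\sqrt k)$ further time.*

*Proof:* Minimal large blossoms are disjoint, so there are fewer than $\sqrt k$ of them. Every large blossom contains one, so no large blossom survives step 1. Moreover $|X|\le2\sqrt k$, and the nodes of X are trivial top blossoms.

The matching F at this point is perfect on $H-X$ and fits the restricted dual. That dual therefore has value $c'(F)\ge c(F)-k$.

Consider a blossom B in step 2. After the openings no special edge is a cycle edge. So we have a dual of $H[B]$ for c, with $y\ge b$, and a fitting matching with $O(\sqrt k)$ exposed nodes. The blossoms B are disjoint, so step 2 takes time $\tilde O(p\sqrt k)$.

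The values y, z that B had before step 2 give nonnegative slacks for c and satisfy $y\ge b$. By Theorem 2.1(i), the contribution of B to the value does not decrease. Since y does not decrease either, edges between different former top blossoms keep nonnegative slack.

We thus have a half-integral dual of $H-X$ for c, of value at least $c(F)-k$. Theorem 2.2(i) bounds step 3, and step 4 starts with $O(\sqrt k)$ exposed nodes. □

### 2.3 Insert

Fix a root r of H. A *structure* is a blossom containing all nodes. Let $M_v$ be its standard matching missing v, and put $M=M_r$. Then $P_v=M\Delta M_v$ is an alternating path from r to v, of weight $d(v)=c(M_v)-c(M)$. For $x\ne r$, let $x'$ be the mate of x in M.

Borrowing the term of [19], define the *tenacity* of an edge by
$$t(uv)=d(u)+d(v)+c(uv).$$
Its connection with duals, which we now recall, is known; see [7, 12].

The vector $M_u+M_v+uv$ is the same for all cycle edges uv of a blossom B. Indeed, outside B the matching $M_u$ does not depend on $u\in B$. Inside B the vector consists of the cycle edges and, in each child, the two standard matchings missing the ends of the two incident cycle edges. So the cycle edges of B have a common tenacity $t(B)$.

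Let $B_e$ be the smallest blossom containing both ends of e. The *gaps* of the structure are:

- $t(e)-t(B_e)$, for each edge e that is not a cycle edge;
- $t(B)-t(B')$, for each nontrivial child $B'$ of a blossom B.

The structure is *optimal* if all gaps are nonnegative.

In a dual with one top blossom we have $d(v)=y(v)-y(r)$, and the gaps are the slacks and the numbers $z(B')$. So Theorem 2.1(ii) gives an optimal structure. Conversely, an optimal structure with top blossom A gives a dual: take $y=d-t(A)/2$ and $z(A)=0$, and let the other values of z be the gaps. This dual is half-integral if c is integral. By complementary slackness:

(1) *Given an optimal structure, a matching missing only v is cheapest if and only if it uses only cycle edges and edges of gap zero, and has $(|B|-1)/2$ edges in every blossom B of positive gap.*

Procedure *Insert* takes as input:

- A rooted graph H with real costs, a set N of edges, and an optimal structure of $H-N$.

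The output is one of the following:

(i) An optimal structure of H.

(ii) An M-alternating cycle of negative weight.

**Theorem 2.4** *Insert is correct with high probability. Let $h(v)$ be the least number of edges of N in a cheapest matching of H missing only v. If H has no negative M-alternating cycle, Insert takes time $\tilde O\big(\sum_v\deg(v)(1+h(v))\big)$.*

We first describe the procedure, and then prove two lemmas.

**Perturbation.** Let R be a sufficiently large fixed power of p. Define $\xi(e)$ as an independent uniform integer in $[1,R]$, plus:

- $10pR|B|$, if e is a cycle edge of a blossom B of the input structure;
- $10p^2R$, if e is any other edge of $H-N$;
- $100p^3R$, if $e\in N$.

Replace c by $c+\eta\xi$, where $\eta>0$ is so small that all comparisons are lexicographic. The algorithm keeps $\eta$ symbolic.

The random terms change a gap by at most $4pR\eta$, so all gaps of the input structure become positive. Also, among matchings of equal original cost, one with fewer edges of N is now cheaper.

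Next add a parameter $\lambda$ to the cost of each edge of N. *Insert* lowers $\lambda$ from $+\infty$ to 0. It stores only M and the paths $P_v$, so tenacities are affine functions of $\lambda$.

Call the paths *current* at $\lambda$ if, for every v including r, the matching $M\Delta P_v$ is the unique cheapest one missing only v. By (1), the initial paths are current for large $\lambda$.

A node x *separates* an edge $e=uv\notin M$ if $P_x$ is an initial segment of exactly one of $P_u,P_v$. These two paths agree up to the base of $B_e$ and then stay in $B_e$. Hence $xx'$ is a cycle edge of $B_e$ or of a blossom inside it, and $t(e)-t(xx')$ is a sum of gaps.

We call $(e,x)$ a *conflict* at $\lambda$ if x separates e and $t(e)<t(xx')$ just below $\lambda$. Naming the ends of e so that $P_x$ begins $P_v$, we associate with $(e,x)$ the walk
$$P_u,\quad uv,\quad (P_v\setminus P_x)\text{ reversed},\quad xx'. \tag{2}$$
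It ends at $x'$ and has weight $d(x')+t(e)-t(xx')$.

While there is a conflict at some $\lambda>0$, *Insert* moves to the next such $\lambda$ and performs the following step.

**Update Step** The step handles batches of edges of equal tenacity $\tau$ at $\lambda$. The first batch is the edge of one conflict.

For each edge e of the batch, list the set $X(e)$ of nodes x that separated e before the step and satisfy $t(e)<t(xx')$ just below $\lambda$. Here $t(e)$ uses the paths at the start of the batch, and $t(xx')$ uses the paths at the start of the step.

If $X(e)$ contains two mates $x,x'$, stop. Output the cycle formed by e, $xx'$ and the parts of $P_u,P_v$ that follow these two nodes.

Otherwise, for each $x\in X(e)$, let C be the set of nodes reachable from $x'$ by edges of tenacity less than $\tau$ at $\lambda$. In the path of every node of C, replace the initial segment $P_{x'}$ by the walk (2), formed from the paths at the start of the batch. Queue the edges outside M that meet C and have tenacity greater than $\tau$.

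The queued edges of least tenacity form the next batch. The step ends when the queue is empty.

The first lemma is an isolation argument in the manner of [21].

**Lemma 2.5** *With high probability the following holds for every $\lambda$ and every structure of H optimal at $\lambda$: at most one gap vanishes at $\lambda$, and that gap is not constant in $\lambda$.*

*Proof:* Regard tenacities as linear forms in the edge costs. Modulo 2, the form $t(B)$ is supported on cycle edges of blossoms inside B, and contains all cycle edges of B itself. A non-cycle edge e occurs only in $t(e)$. So the forms $t(B)$, together with the forms $t(e)$ of the non-cycle edges, are linearly independent. The gaps are their differences along the edges of a tree, so they too are independent.

Suppose the conclusion fails. Then a single gap, or a combination of two gaps with integer coefficients $O(p)$, is a nonzero form whose value is zero for all $\lambda$.

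This form combines the costs of at most four edges and eight matchings $M_v$. Each such $M_v$ is cheapest among the matchings that miss only v and have the same number j of edges of N. Denote that minimum cost, at $\lambda=0$, by $\delta(v,j)$. There are only $p^{O(1)}$ expressions of this kind in the edge costs and the numbers $\delta(v,j)$.

Fix an expression, an edge g, and all random choices except that of g. Each $\delta(v,j)$ is the smaller of two affine functions of $\xi(g)$, according to whether g is used. So the expression agrees with one of at most $2^8$ fixed affine functions. If the form above has a nonzero coefficient on g, then a nonconstant one of these functions vanishes. This has probability at most $2^8/R$. A union bound over expressions and edges finishes the proof. □

From now on we assume the conclusion of Lemma 2.5.

**Lemma 2.6** *Suppose the paths are current just above $\lambda$. If there is no conflict at $\lambda$, they are current at $\lambda$ and just below it. Otherwise the Update Step either makes them current just below $\lambda$, or finds an alternating cycle whose weight is zero at $\lambda$ and negative below it. Every path that is changed gains edges of N.*

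*Proof:* There are finitely many structures, each optimal on a closed interval. So some structure is optimal at $\lambda$ and just above it, and its paths are the stored ones. If none of its gaps vanishes at $\lambda$, the claim follows from (1).

Otherwise exactly one gap vanishes, and it is negative below $\lambda$. It belongs either to a non-cycle edge $e_0$, in which case we put $B=B_{e_0}$, or to a child $B'$ of a blossom B. Let Z be the cycle of B in the first case and the cycle of $B'$ in the second.

Define a graph K as follows. In the first case it is Z together with $e_0$. In the second it is the cycle of B, with $B'$ expanded into Z. The nodes of K are blossoms.

By (1), the cheapest matchings at $\lambda$ are built like the standard ones, except that any matching of K missing the required node may be used. The conflicts are exactly the separating pairs $(e,x)$ in which $xx'$ lies on Z and e is $e_0$ (first case) or a cycle edge of B (second case).

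Write $Z=C_0,C_1,\dots,C_{2q}$, with the base in $C_0$. Then $C_1C_2,C_3C_4,\dots$ are matched. The standard path to $C_i$ runs through $C_0,C_1,\dots,C_i$ if i is even, and through $C_0,C_{2q},\dots,C_i$ if i is odd. Call a node of K *switching* if it has a second even alternating path from the base of K.

*Case 1: the gap belongs to $e_0$, or $B'$ contains the base of B.* Then K is Z together with an alternating ear from some $C_i$ to some $C_j$, whose end edges are unmatched. Let e be any unmatched edge of the ear. The paths to its two ends leave Z at $C_i$ and at $C_j$.

A second path or an alternating cycle must traverse the whole ear, and its continuation along Z is then forced. If $i=j$, neither exists and there is no conflict. Otherwise, after reflecting Z and exchanging i and j if necessary, there are three possibilities.

- Both i and j are even and $i<j$. Then $X(e)$ consists of the bases of $C_{i+2},C_{i+4},\dots,C_j$. The switching nodes are $C_{i+1},C_{i+3},\dots,C_{j-1}$.
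- The index i is even, j is odd and $i<j$. Then $X(e)$ consists of the bases of $C_2,C_4,\dots,C_i$ and of $C_j,C_{j+2},\dots,C_{2q-1}$. The switching nodes are $C_1,C_3,\dots,C_{i-1}$ and $C_{j+1},C_{j+3},\dots,C_{2q}$.
- The index i is even, j is odd and $i>j$. Then the ear and $C_j,\dots,C_i$ form an alternating cycle, and $X(e)$ contains two mates $x,x'$. The step outputs the corresponding cycle of H, whose weight is $t(e)-t(xx')$.

*Case 2: $B'$ does not contain the base of B.* The cycle of B meets Z by a matched edge at $C_0$ and by an unmatched edge at some $C_j$. We may take j even. There is no alternating cycle, and a second path must enter Z at $C_j$ and end before reaching $C_0$. So the switching nodes are $C_1,C_3,\dots,C_{j-1}$.

Let e be an unmatched cycle edge of B. If the path to one of its ends enters $B'$ through the base, then $X(e)$ consists of the bases of $C_2,C_4,\dots,C_j$. This holds in particular for the edge at $C_j$. For the other edges, $X(e)$ is empty.

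Assume now that no alternating cycle occurs. In both cases there is a conflict exactly when there is a switching node. For the edge e of any conflict, the mates of $X(e)$ are the bases of the switching nodes, and the walks (2) are their second paths. These paths are strictly better below $\lambda$.

The nodes of K are connected by edges of tenacity less than $t(B)$, and no such edge leaves one of them. So the sets C of the first batch are the switching nodes, and this batch updates B correctly.

We continue by induction over the blossoms A properly containing B. Their tenacities at $\lambda$ increase strictly and exceed $t(B)$. Let D be the child of A containing B, and let v lie in another child. The matching $M_v$ covers D by a cycle edge e of A, and it changes if and only if the path to the end of e in D changes. The path to the base of D does not change, so in that event $e\notin M$.

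Such an edge e has been queued, and its new tenacity is less than the old $t(A)$ just below $\lambda$. Thus $X(e)$ consists of all nodes that separate e and whose matched edge is on the cycle of A. Their mates are the bases of exactly those children whose standard paths use e, and (2) gives the new paths to these bases. So the batch of tenacity $t(A)$ updates A correctly.

Every other queued edge is a non-cycle edge of positive gap, and has $X(e)=\emptyset$.

Finally, a new path ties with the old one at $\lambda$ and is better below $\lambda$. It therefore has more edges of N. □

*Proof of Theorem 2.4:* A cycle found at $\lambda>0$ has negative perturbed weight at 0. It contains an edge of N, and $M\cap N=\emptyset$, so its $\xi$-weight is positive. Hence its original weight is negative.

If no cycle is found, the final paths are current just above 0. They belong to a structure that is optimal at 0 and has positive gaps just above 0. To recover it, scan the edges in order of tenacity just above 0, maintaining connected components. Among edges of equal tenacity, those joining different components are exactly the cycle edges of the next blossoms. This structure is optimal for the original costs as well.

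The final path $P_v$ has $h(v)$ edges of N. By Lemma 2.6 it has changed at most $h(v)$ times. It remains to implement the procedure in time $\tilde O(p)$, plus amortized time $\tilde O(\deg v)$ for each change of $P_v$.

Store the paths as persistent balanced trees, with cost sums and with fingerprints [18] in both directions. Splitting, reversing and concatenating take polylogarithmic time. So does lexicographic comparison, by binary search for the longest common initial segment.

Keep a lexicographically sorted list of markers. Each node x has an opening marker, $P_x$ followed by a least symbol, and a closing marker, $P_x$ followed by a greatest symbol. Each unmatched edge at x has a marker placed just after the opening marker of x. Then $P_x$ begins $P_v$ exactly when the edge markers of v lie between the two markers of x.

Give the markers increasing integer labels from a range of size $p^{O(1)}$. By [8], this can be maintained with amortized $O(\log p)$ label changes per insertion.

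The two labels of an edge, taken in both orders, give two points of a square grid. Let $I_x$ be the label interval of x. Then x separates e if and only if one of the points of e has its first coordinate in $I_x$ and its second outside $I_x$. This region is a disjoint union of $O(\log^2p)$ *boxes*, meaning products of dyadic intervals. Each point lies in $O(\log^2p)$ boxes.

For each box in use, maintain two envelopes: the lower envelope of the lines $t(e)$ of its points, and the upper envelope of the lines $t(xx')$ of the nodes that use it. Insertions, deletions and evaluations take polylogarithmic time [23].

The first envelope minus the second is concave, and it is nonnegative where the paths are current. Binary search over the breakpoints therefore finds the next value of $\lambda$ at which it turns negative. A heap over the boxes gives the next conflict. The set $X(e)$ is listed by repeatedly extracting the highest node line from the boxes containing a point of e, and then restoring these lines.

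Markers and envelopes are changed only at the end of an Update Step. A change of $P_v$ affects $O(\deg v)$ markers and lines. Searching the sets C and queueing edges also take time $\tilde O(\deg v)$ for each changed node v. □

## 3 Finding Shortest Paths

For $F\subseteq E$, let $\Gamma(F)$ be $\Gamma$ without the links of the edges outside F. Let $\ell$ assign an integer length in $[0,L]$ to each edge of G, where $L\ge1$, and let $E_0$ be the set of edges of length zero.

We use the following random partition; see [20]. For any $D\ge1$, one can partition V in time $\tilde O(m)$ so that nodes in the same class are at $\ell$-distance at most D, and each edge e is cut with probability $O(\ell(e)\log n/D)$.

**Lemma 3.1** *Give $\Gamma$ integral costs that vanish on links and for which $M_0$ is a cheapest perfect matching. Let $h\ge1$. Suppose that whenever a bar path has weight at most 0, its trail P, with ends u and v, satisfies*
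$$\ell(P)\le h\,(\operatorname{dist}_\ell(u,v)+1). \tag{3}$$
*Given a dual of $\Gamma(E_0)$ with a fitting perfect matching, one can find a half-integral dual of $\Gamma$ with a fitting perfect matching in expected time $\tilde O(mh\log(2L))$.*

*Proof:* Let $J=\lceil\log_2(nL+1)\rceil$. For $0<j<J$, draw independent partitions $\Pi_j$ with $D=2^j$. Let $E_j$ be the set of edges cut by none of $\Pi_j,\dots,\Pi_{J-1}$, and put $E_J=E$. Then $E_0\subseteq E_1\subseteq\dots\subseteq E_J$, and nodes in one component of $(V,E_j)$ are at $\ell$-distance at most $2^j$ in G.

Let $H_j$ be $\Gamma(E_j)$ with a root r joined to every node at cost 0. For $v\ne r$, replacing the bar $vv'$ of $M_0$ by $rv'$ gives a perfect matching of $H_j-v$. So Theorem 2.1(ii), started with a large value of $y(r)$, gives an optimal structure of $H_0$.

Apply *Insert* to pass from $H_j$ to $H_{j+1}$, for $j=0,\dots,J-1$. Finally, take the dual of the last structure, dissolve the blossoms containing r, and delete r.

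To bound the time for one j, condition on $E_{j+1}$. Each edge e of this set lies outside $E_j$ with probability $\tilde O(\ell(e)/2^j)$. This is also true for $j=0$, since lengths are integers.

For a node $v\ne r$, fix a cheapest matching of $H_{j+1}$ missing only v, by a rule that depends only on $E_{j+1}$. Since $M_0$-alternating cycles are nonnegative, we may choose it to differ from $M_0$ by a single path. That path weighs no more than the path $r,v',v$.

Remove its root edge, its last bar and the link before that bar. What remains is empty or is a bar path of weight at most 0. If it contains a link, its trail lies in one component of $(V,E_{j+1})$, and by (3) has length $O(h2^j)$.

Hence the chosen matching has $\tilde O(h)$ new links in expectation. By Theorem 2.4, each of the J calls takes expected time $\tilde O(mh)$. □

*Proof of Theorem 1.1:* Put $\beta=\lceil n^{1/3}W^{-2/3}\rceil$. Assume first that $(G,w)$ is conservative.

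*Separating.* We grow balls as in [1]. From any remaining node, grow a breadth-first ball until the next layer has at most $1/\beta$ times as many nodes as the ball. Call the ball a *cluster*, put the next layer into a set S, remove both, and repeat.

This takes linear time and gives $|S|\le n/\beta$. Every edge lies in a cluster or meets S. Every cluster has diameter at most $\rho=O(\beta\log n)$, counted in edges; we take $\rho\ge1$.

Give length 0 to edges inside clusters and length 1 to the others. Let $c'$ be c with the cost of the bar of each node of S lowered by 1. Each such bar now adds a toll of 1 to the weight of an alternating path or cycle. In particular, $M_0$ is still cheapest.

*Solving the clusters.* A bar path of $\Gamma(E_0)$ is a single bar or describes a trail in one cluster. By Remark 1.5 its weight is at least $-W\rho$. By Theorem 2.2(ii), $O(W\rho)$ rounds of *Raise* give a dual and a fitting perfect matching of $\Gamma(E_0)$ for $c'$.

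*Joining the clusters.* Consider a bar path of $c'$-weight at most 0 that contains $\sigma$ bars of nodes of S. Let P be its trail, and let D be the $\ell$-distance between the ends of P.

These ends are joined in G by a path of at most $(D+1)\rho+D$ edges. Since $w(P)+\sigma\le0$, Remark 1.5 gives
$$\sigma\le-w(P)\le W\big((D+1)\rho+D\big).$$
Apart from the two end edges, each edge of P of length 1 meets an inner node of P that lies in S. Hence $\ell(P)\le2\sigma+2$.

So (3) holds with $h=O(W\rho)$. Lemma 3.1 gives a half-integral dual and a fitting perfect matching of $\Gamma$ for $c'$, in expected time $\tilde O(mW\beta)$.

*Removing the tolls.* If $S\ne\emptyset$, apply *Repair* with the bars of S as special edges. We obtain a dual and a fitting perfect matching F for c. The equality $c(F)=c(M_0)$ certifies conservativeness.

Altogether we have used
$$\tilde O\big(W\beta+\sqrt{n/\beta}\,\big)=\tilde O\big((nW)^{1/3}\big)$$
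cardinality matchings, and m times this much further expected time.

*Distances.* Add a root r, joined to $s_1$ at cost 0 and to all other nodes at cost $4nW$. Apply Theorem 2.1(ii). For $v\ne s$, a shortest $M_0$-alternating path from r to $v_1$ starts with $rs_1$, and so describes a shortest path from s to v.

Since $c(F)=c(M_0)$ and alternating cycles are nonnegative, $d(v_1)$ is the distance from s to v. A shortest path is read from the component of $M_0\Delta M_{v_1}$ containing r.

*Negative cycles.* On arbitrary input, stop the computation of F when it exceeds a suitable constant multiple of the above bounds, and try $O(\log m)$ times. Check each returned dual and matching.

A successful attempt either certifies conservativeness or gives $c(F)<c(M_0)$. In the latter case $F\Delta M_0$ contains a negative cycle. If all attempts fail, then with high probability the pair is not conservative.

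This test does not need G to be connected. So, if all attempts fail, we order the edges and use binary search to find a prefix that is certified conservative but ceases to be conservative when the next edge e is added.

Add the bar and links of e to the graph $\Gamma$ of this prefix, with the two new nodes exposed and given large values of y. Theorem 2.1(i) finds a cheapest perfect matching in time $\tilde O(m)$. Its symmetric difference with the bars contains a negative cycle. □

**Remark 3.2** The sets in Sebő's theorem [25] (Theorem 4.3 of [6]) are the components of the sublevel sets of the distance function. For a conservative bipartite pair with weights $\pm1$, their laminar family is therefore obtained within the same bounds, by adding the nodes in order of distance.

## 4 Margins and Mean Cycles

When every cycle is positive by a fixed fraction of its absolute weight, no tolls are needed.

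*Proof of Theorem 1.3:* Apply Lemma 3.1 with the costs c and the lengths $\ell=|w|$. For the initial dual take trivial blossoms, $y(e_u)=y(e_v)=w(e)/2$, and $y=0$ elsewhere. The only links of $\Gamma(E_0)$ belong to edges of weight zero, so this is a dual, and $M_0$ fits it.

The pair $(G,w-\varepsilon|w|)$ is conservative. Let P be a trail with ends u, v and $w(P)\le0$. Remark 1.5, applied to this pair, gives
$$-\varepsilon\,\ell(P)\ge w(P)-\varepsilon\,\ell(P)\ge-2\operatorname{dist}_\ell(u,v).$$
So (3) holds with $h=2/\varepsilon$. Restarting runs that take too long turns the expected bound into one that holds with high probability. The distances are then obtained as in Section 3. □

**Remark 4.1** Let $(G,w)$ be any conservative pair with integral weights, and let $1/\varepsilon$ be an integer. The weights $w/\varepsilon+|w|$ satisfy the hypothesis of Theorem 1.3 with margin $\varepsilon/2$. So, after time $\tilde O(m\varepsilon^{-1}\log(2W/\varepsilon))$, one can produce for any v a path P from s to v such that $w(P)\le w(Q)+\varepsilon|w|(Q)$ for every path Q from s to v.

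*Proof of Theorem 1.4:* We may assume that G has a cycle. Subtract a constant to make all weights negative; this preserves the cycles of minimum mean.

Join a root to all nodes of $\Gamma$ at cost 0, and let N be the set of all links. The initial dual of the previous proof, followed by Theorem 2.1(ii), gives an optimal structure without N. Run *Insert*.

Apart from the perturbation, a cycle C of G corresponds to alternating cycles of weight $w(C)+2\lambda|C|$. By Lemma 2.6, *Insert* stops at a value of $\lambda$ where all alternating cycles have nonnegative perturbed weight and the returned one has weight zero. Discarding the terms in $\eta$, we see that the returned cycle minimizes $w(C)/|C|$.

Every link meets one of the 2n nodes $v_1,v_2$, so a matching has at most 2n links. By Lemma 2.6, each path changes at most 2n times. The implementation in the proof of Theorem 2.4 therefore uses $\tilde O(mn)$ operations. □
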